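\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{{\underline A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Branching information interventions for complete tests of causal mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure of the influence of an exposure along a causal path should vanish when no individual is affected through that path. Existing measures can also vanish when the data imply that nearly half of the population is affected. In this article we introduce interventions that replicate the information sent along a path according to a branching process. They give identified measures that vanish \emph{if and only if} the observed distribution can be generated by a model in which the path transmits no influence when its other inputs are randomly drawn. This holds for every path in every acyclic graph, with variables of any type. The same measures are valid and complete for the path-specific sharp null of D\'iaz (2024) on every path without an intermediate confounder, and on all four paths of his model when the confounder is binary. We also prove a dichotomy: compatibility with that null is decidable in polynomial time on paths without an intermediate confounder, and is NP-complete on every other path. For discrete variables and arbitrary baseline covariates, we turn the measures into tests that allow data-adaptive regression and are consistent against every alternative that any valid test can detect.
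\end{abstract}

\section{Introduction}

Path analysis seeks to determine by which routes an exposure affects an outcome. Natural effects \citep{RG92,Pearl01} address this question through nested counterfactuals, but they are often unidentified when the exposure affects a confounder of the mediator and the outcome \citep{Avin05}. Randomized interventional effects \citep{VVR14} remain identified. However, \cite{Miles23} showed that they violate the \emph{sharp null criterion}, since they may be non-zero when the mechanism operates for no one. \cite{Diaz24} responded with interventions on the information carried by the edges of the graph. For a model with one intermediate confounder and one mediator, he attached a pair of identified distributions to each of the four paths. His Theorem~3 states that the two distributions agree whenever no individual is influenced through the path, so that their contrast is a valid test of the mechanism.\footnote{Numbering refers to arXiv:2205.08000.}

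Subsequent work has developed estimators of these parameters \citep{Vo26,Liu24} and compared their signs and magnitudes with those of natural path-specific effects \citep{Le26}. \cite{LB26} obtained sharp bounds on the natural effects themselves by optimal transport. As tests of a mechanism, all of these methods work in one direction only. We give a distribution for which every contrast of \cite{Diaz24} is zero and every natural path-specific effect is identified and zero, although in every model that generates it nearly half of the individuals are affected through one of the paths.

In this article we strengthen the sharp null criterion to an equivalence. We call a measure \emph{complete} if it vanishes only when some model satisfying the null generates the observed distribution. A valid and complete measure captures all the testable implications of the null. Our construction passes each value of a mediator to a Poisson number of independent copies of the next mechanism on the path, while the remaining inputs of the mechanisms are replaced by random draws. The resulting measure is identified, valid and complete for the hypothesis that the path transmits no influence under those draws. The graph, the number of mediators and the types of the variables are unrestricted.

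The null hypothesis of \cite{Diaz24} differs from this one in that the remaining inputs take the individual's own counterfactual values. We prove that the two hypotheses coincide when the path has no intermediate confounder. We also obtain valid and complete measures for all four paths of his model when the confounder is binary. Some restriction is unavoidable. With a three-level confounder his Theorem~3 fails for one of the paths, and on every path with an intermediate confounder, in every graph, deciding compatibility with his null is NP-complete.

Several ingredients come from other work. The use of random draws to remove and emulate information is due to \cite{Diaz24}. The equivalence between mediator values that underlies our proofs is probabilistic bisimulation, and it is known in computer science that bisimulation is characterized by tests that may copy a state \citep{LS91,vB05}. Copies of causal mechanisms also appear in the inflation technique \citep{Wolfe19}, which is complete for deciding whether a distribution is compatible with a latent-variable graph \citep{NW20}. Our use of these ideas concerns an individual-level, path-specific hypothesis. Sharp testable implications of a different hypothesis, full mediation, were obtained by \cite{KR24} without assuming that the mediator is unconfounded; see also \cite{Huber26}.

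We set out the model in \S\ref{sec:model}, and the criteria and the limitations of existing measures in \S\ref{sec:criteria}. Branching interventions and the completeness theorem are in \S\ref{sec:branch}. In \S\ref{sec:sharp} we apply them to the path-specific sharp null and state the dichotomy. Tests are developed in \S\ref{sec:test}, and \S\ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Notation, data, and structural model}\label{sec:model}

Let $G$ be a finite directed acyclic graph in which every vertex lies on a directed path from the exposure $A$ to the outcome $Y$. An observation $X\sim\P$ consists of baseline covariates $W$ and the variables of $G$. All variables and errors take values in standard Borel spaces. By a structural causal model (SCM) we mean a model of the following form.

\begin{assumption}[Independent errors]\label{ass:scm}
Each vertex satisfies $V=f_V(\pa(V),W,U_V)$, where $\pa(V)$ denotes its parents in $G$ and $f_V$ is measurable. The covariates $W$ and the errors $U_V$ are mutually independent.
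\end{assumption}

Errors that are independent only given $W$ are covered by writing each as a function of $W$ and an independent uniform variable. Let $\mu_V(\cdot\mid w)$ be the law of $V$ given $W=w$. Two measures are \emph{equivalent} if they have the same null sets.

\begin{assumption}[Overlap]\label{ass:overlap}
For almost every $w$, the joint law of the vertices other than $Y$ given $W=w$ is equivalent to $\bigotimes_{V\ne Y}\mu_V(\cdot\mid w)$.
\end{assumption}

Both assumptions are in force throughout. The \emph{four-path model} is the complete graph on the ordered vertices $(A,Z,M,Y)$, with paths
\[
P_1:A\to Y,\quad P_2:A\to Z\to Y,\quad P_3:A\to Z\to M\to Y,\quad P_4:A\to M\to Y.
\]
For this graph our assumptions are those of \cite{Diaz24}, with his overlap condition imposed at every exposure level. An \emph{exposure draw}, such as $\A$, is a draw from $\mu_A(\cdot\mid W)$ that is independent of everything else given $W$.

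\section{Criteria for measures of path-specific influence}\label{sec:criteria}

Let $\bar a=(a_\rho)$ assign an exposure value to each directed path $\rho$ from $A$ to $Y$. For a directed path $\tau$ from a vertex $V$ to $Y$, define the \emph{nested value} $V[\tau]$ recursively by
\[
A[\tau]=a_\tau,\qquad V[\tau]=f_V\big((C[C\to\tau])_{C\in\pa(V)},W,U_V\big)\quad\text{for }V\neq A.
\]
Write $Y(\bar a)$ for the nested value of $Y$. In the four-path model, $Y(\bar a)=Y(a_1,Z(a_2),M(a_4,Z(a_3)))$.

\begin{definition}[Path-specific sharp null]
Let $\bar A$ consist of one exposure draw for each path, and let $\bar A'$ be obtained by redrawing the coordinate of the path $\pi$. The hypothesis $H_\pi$ states that $Y(\bar A)=Y(\bar A')$ almost surely.
\end{definition}

For a discrete exposure whose levels are all possible given $W$, this says that almost surely $Y(\bar a)$ does not depend on $a_\pi$, whatever the other coordinates. That is the absence of causal influence through $\pi$ in \citet[Definition~5]{Diaz24}. For other exposures we read his supremum over $\bar a$ as an essential supremum.

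We say that $\P$ is \emph{compatible} with a hypothesis $H$ if some SCM with graph $G$ generates $\P$ and satisfies $H$. The first property below is due to \cite{Miles23} and \cite{Diaz24}. The second is its converse.

\begin{property}[Sharp null criterion]
An identified measure is \emph{valid} for $H$ if it is zero whenever $\P$ is compatible with $H$.
\end{property}

\begin{property}[Completeness]
An identified measure is \emph{complete} for $H$ if it is zero only when $\P$ is compatible with $H$.
\end{property}

A complete measure is non-zero whenever any valid measure is non-zero. The following example shows how far existing measures are from being complete.

\begin{example}[An exposure that disperses the mediator]\label{ex:disp}
Consider the four-path model without covariates. Let $A$ and $Z$ be independent fair coins, and fix $0<\epsilon<1/2$. Given $(A,Z)$, let $M=1/2$ with probability $1-\epsilon$ if $A=0$ and with probability $\epsilon$ if $A=1$. Otherwise let $M$ be $0$ or $1$ with equal probabilities. Given $(A,Z,M)$, let $Y$ be Bernoulli with mean $M$.

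In every SCM that generates this law, $Y(a,z,M(a',z'))$ is a fair coin for all values of its arguments. Hence every natural path-specific effect is zero, and so are its sharp bounds. All the distributional contrasts of \cite{Diaz24} are zero as well. Yet $M(0,z)=1/2$ and $M(1,z)\in\{0,1\}$ hold together with probability at least $1-2\epsilon$, and the two outcomes then differ with probability $1/2$. Changing $a_4$ from $0$ to $1$ therefore changes the outcome for a fraction of at least $1/2-\epsilon$ of the population.
\end{example}

Validity also needs care. For $P_3$, \cite{Diaz24} contrasts the joint laws with $A$ of
\begin{equation}\label{eq:diaz}
Y(\A,Z_\A,M(A,Z(A)))\quad\text{and}\quad Y(\A,Z_\A,M(A,Z(\A))),
\end{equation}
where $Z_\A$ is a random draw of $Z$. This draw may take a value that the individual would not have under any exposure.

\begin{proposition}\label{prop:counter}
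There is a four-path SCM with binary $A,M,Y$ and three-level $Z$ that satisfies overlap and $H_{P_3}$, and in which the two variables in \eqref{eq:diaz} have different covariances with $A$.
\end{proposition}

Thus Theorem~3 of \cite{Diaz24} requires a restriction for $P_3$. \cite{LB26} exhibit a related failure, concerning signs, and announce a broader study of these parameters. We record Proposition~\ref{prop:counter} because it explains the role of binary $Z$ in \S\ref{sec:sharp}.

\section{Path analysis using branching interventions}\label{sec:branch}

\subsection{A motivating experiment}

In Example~\ref{ex:disp}, imagine handing the mediator value of one individual to two other individuals and observing their outcomes. Each outcome is a fair coin, but the two agree with probability $1-\P(M=1/2\mid A)/2$, which depends on $A$. The pair reveals an influence that a single outcome hides. Looking at $M$ itself would not be a valid substitute, because an effect on $M$ need not reach $Y$.

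No fixed number of recipients is enough. Given $r$, change the law of the mediator to
\[
\P\Big(M=\tfrac{j}{r+1}\,\Big|\,A=a,Z\Big)=\frac1{r+2}+a\eta(-1)^j\binom{r+1}{j},\qquad j=0,\dots,r+1,
\]
with $\eta>0$ small. The perturbation is a difference operator of order $r+1$. It annihilates polynomials of degree at most $r$, but not $m^{r+1}$. So the law of $r$ outcomes sharing a mediator value does not depend on $A$, while the law of $r+1$ outcomes does. We will use a random number of recipients that has unbounded support and mean one.

\subsection{Proposed interventions}

Fix a path $\pi:A=V_0\to V_1\to\dots\to V_k=Y$. The \emph{side parents} of $V_i$ are its parents other than $V_{i-1}$. A \emph{side input} for $V_i$ consists of a value of $W$ and a value of each side parent. We write the structural function of $V_i$ as $f_i(x,s,u)$, where $x$ is the value of $V_{i-1}$ and $s$ is the side input, and we denote its error by $U_i$.

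\begin{definition}[Side law and emulated null]
A \emph{side law} $\nu$ is given by the transition kernels $\nu_i(\dd s_i\mid s_{i-1})$ of a Markov chain $S_0=W,S_1,\dots,S_k$ of side inputs that leaves $W$ unchanged. Given $W=w$, the law of each $S_i$ must be absolutely continuous with respect to the product of the $\mu_V(\cdot\mid w)$ over the side parents. The kernels may depend on the SCM only through $\P$.

Draw the chain independently of everything else given $W$, and set
\[
V_0^a=a,\qquad V_i^a=f_i(V_{i-1}^a,S_i,U_i),\qquad Y_\pi(a)=V_k^a.
\]
The \emph{emulated null} $H_\pi^\nu$ states that $Y_\pi(A)=Y_\pi(\A)$ almost surely.
\end{definition}

The default choice is the \emph{independent side law} $\otimes$, which uses a separate draw from $\mu_V(\cdot\mid W)$ for each side parent $V$ of each $V_i$. For discrete variables, $H^\otimes_\pi$ says that the path transmits nothing at any possible setting of its side inputs. It is similar in spirit to the sharper mediational null of \cite{Miles23}.

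\begin{definition}[Branching information intervention]
For $1\le i\le k$, generate the \emph{branch} $B_i(x,s)$ as follows.
\begin{enumerate}[(i)]
\item Draw $S\sim\nu_i(\cdot\mid s)$ and an independent copy $U$ of $U_i$. Set $y=f_i(x,S,U)$.
\item If $i=k$, return $(S,y)$.
\item If $i<k$, draw $N\sim\text{Poisson}(1)$. Return $S$ together with a list of $N$ independently generated branches $B_{i+1}(y,S)$.
\end{enumerate}
The \emph{record} under exposure $a$ is $R(a)=B_1(a,W)$.
\end{definition}

The record is a finite tree that shows side inputs and outcomes. It does not show the values passed along the path. On average it uses each mechanism on the path once.

\begin{definition}[Measure of causal influence through a path]
Let $\P_\pi$ and $\underline\P_\pi$ be the laws of $(W,A,R(A))$ and $(W,A,R(\A))$. Let $D$ be any contrast that is zero exactly when its two arguments are equal. We define $\theta_\pi^\nu=D(\P_\pi,\underline\P_\pi)$.
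\end{definition}

With the Kullback--Leibler divergence, $\theta^\nu_\pi$ is the mutual information between $A$ and $R(A)$ given $W$. With the total variation distance $\TV$, it satisfies a quantitative form of the sharp null criterion.

\begin{theorem}[Validity]\label{th:valid}
In every SCM,
\[
\TV(\P_\pi,\underline\P_\pi)\le\P\{Y_\pi(A)\ne Y_\pi(\A)\}.
\]
In particular, $H_\pi^\nu$ implies $\theta_\pi^\nu=0$.
\end{theorem}

To identify the measure, let $K_i(\cdot\mid x,s)$ be a version of the observed conditional law of $V_i$ given its parents and $W$. For a probability measure $t$, let $\Poi(t)=\sum_{n\ge0}e^{-1}t^{\otimes n}/n!$ be the law of a list of a Poisson$(1)$ number of independent draws from $t$. Put $\Lambda_i=\Poi$ for $i<k$, and let $\Lambda_k(y)$ be the point mass at $y$. Starting from $T_k(y,s)=y$, define probability measures by the backward recursion
\begin{equation}\label{eq:T}
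T_{i-1}(x,s)(\dd s',\dd r)=\nu_i(\dd s'\mid s)\int\Lambda_i\{T_i(y,s')\}(\dd r)\,K_i(\dd y\mid x,s').
\end{equation}

\begin{theorem}[Identification]\label{th:iden}
Given $(W,A)$, the record $R(A)$ has law $T_0(A,W)$, and $R(\A)$ has law $\int T_0(a,W)\,\mu_A(\dd a\mid W)$.
\end{theorem}

Our central result is that these two distributions contain all the evidence that the data can provide against the null.

\begin{theorem}[Completeness]\label{th:complete}
For every graph $G$, path $\pi$ and side law $\nu$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\theta_\pi^\nu=0$;
\item $T_0(A,W)=T_0(\A,W)$ almost surely;
\item $\P$ is compatible with $H_\pi^\nu$.
\end{enumerate}
\end{theorem}

The proof builds the null model explicitly. Each mechanism first generates the summary $T_i$ of its output, in such a way that inputs with the same summary produce the same summary. It then generates the output given the summary.

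\begin{remark}\label{rem:refine}
Suppose that the ranges are finite, there are no covariates, and $\nu=\otimes$. Let $\equiv_k$ be equality of outcomes. Recursively, let $x\equiv_{i-1}x'$ mean that $K_i(\cdot\mid x,s)$ and $K_i(\cdot\mid x',s)$ give the same mass to every class of $\equiv_i$, for every $s$. Here $T_i(x,s)$ does not depend on $s$, and by Lemma~\ref{lem:step} its level sets are the classes of $\equiv_i$. Condition (b) thus says that all exposure levels are related by $\equiv_0$, which is bisimilarity in the sense of \cite{LS91}. For $P_2$, it says that the random vector of distributions $(\P(Y\in\cdot\mid a,Z,m))_{a,m}$ is independent of $A$.
\end{remark}

\section{Implications for the path-specific sharp null}\label{sec:sharp}

We now return to $H_\pi$, in which the side inputs are the individual's own nested values.

\begin{definition}[Intermediate confounder of a path]
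An intermediate confounder of $\pi$ is a vertex other than $A$ that has at least two children among $V_1,\dots,V_k$. It may lie on $\pi$ or off it.
\end{definition}

In the four-path model, $P_1$ and $P_2$ have no intermediate confounder, while $Z$ is one for $P_3$ and $P_4$. This division differs from the one given by the recanting witness criterion, under which the natural effect is identified for $P_4$ and not for $P_2$.

For $P_4$ we need dependent side inputs. A \emph{mechanism for $Z$} is a measurable function $g$ such that $g(a,w,\xi)$, with $\xi$ uniform on $[0,1]$, has the law of $Z$ given $(A,W)=(a,w)$ for almost all $(a,w)$. The side law $\nu^g$ supplies $g(A',W,\xi)$ to $M$ and $g(A'',W,\xi)$ to $Y$ as their values of $Z$. Here $A'$ and $A''$ are exposure draws and $\xi$ is shared. A further exposure draw is supplied to $Y$ as its value of $A$.

\begin{theorem}[Valid and complete measures for the sharp null]\label{th:sharp}
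\leavevmode
\begin{enumerate}[(a)]
\item In any graph, if $\pi$ has no intermediate confounder, then $\theta^\otimes_\pi=0$ if and only if $\P$ is compatible with $H_\pi$. This covers $P_1$ and $P_2$.
\item In the four-path model with binary $Z$, $\theta^\otimes_{P_3}=0$ if and only if $\P$ is compatible with $H_{P_3}$.
\item In the four-path model with arbitrary $Z$, $\P$ is compatible with $H_{P_4}$ if and only if $\theta^{\nu^g}_{P_4}=0$ for some mechanism $g$. For binary $Z$, this holds if and only if it holds for the single mechanism $g^*(a,w,\xi)=\one\{\xi\le\P(Z=1\mid a,w)\}$.
\end{enumerate}
\end{theorem}

For binary $Z$ and arbitrary $W$, $A$, $M$ and $Y$, the implication in Theorem~3 of \cite{Diaz24} is therefore replaced by an equivalence on all four paths, with no additional assumption.

The graphical condition in part (a) marks the exact limit of what can be done efficiently for general ranges. For a fixed pair $(G,\pi)$, the \emph{compatibility problem} takes as input finite ranges and strictly positive rational tables for the law of each vertex given its parents. There are no covariates. It asks whether the resulting law is compatible with $H_\pi$.

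\begin{theorem}[Dichotomy]\label{th:dich}
If $\pi$ has no intermediate confounder, the compatibility problem can be solved in polynomial time. Otherwise it is NP-complete, even when $A$ and $Y$ are binary.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, a path with an intermediate confounder thus has no valid and complete measure whose vanishing can be checked in polynomial time. This includes $P_3$ and $P_4$. The obstacle is computational. For finite ranges, the minimum of $\P\{Y(\bar A)\ne Y(\bar A')\}$ over the SCMs that generate $\P$ is attained by compactness, and it is a valid and complete measure.

\begin{remark}
Validity alone is easily restored for $P_3$. Suppose that the variables of $G$ have finite ranges. Let $d_w(z,z')$ be the total variation distance between $T_1(z,w)$ and $T_1(z',w)$, computed with independent side inputs but with the value of $Z$ supplied to $Y$ drawn uniformly from $\{z,z'\}$. Consider $\E\{\min_\gamma\sum_{z,z'}d_W(z,z')\gamma(z,z')\}$, where $\gamma$ ranges over the couplings of the laws of $Z$ given $W$ at the exposure levels $A$ and $\A$. Under $H_{P_3}$, if $(Z(a),Z(a'))=(z,z')$ has positive probability given $W=w$, independence of the errors gives $Y(a_1,z'',M(a_4,z))=Y(a_1,z'',M(a_4,z'))$ almost surely for $z''\in\{z,z'\}$. The coupling in the proof of Theorem~\ref{th:valid} then gives $d_w(z,z')=0$. Taking $\gamma$ to be the law of $(Z(a),Z(a'))$ shows that this measure is valid.
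\end{remark}

\section{Estimation and testing}\label{sec:test}

Suppose now that the variables of $G$ have finite ranges, while $W$ remains arbitrary. Let $O$ denote the vector of these variables and $p_w$ its probability mass function given $W=w$. For a constant $c_0>0$, let $\mathcal Q$ be the convex set of mass functions that give probability at least $c_0$ to each configuration of the variables other than $Y$. We assume $p_w\in\mathcal Q$.

We use independent uniform side inputs. They have the same null sets as $\otimes$ and so define the same hypothesis $H^\otimes_\pi$. For $q\in\mathcal Q$, compute $T_0^q(a)$ from \eqref{eq:T} using the conditional probabilities of $q$, omitting $w$ from the record. Fix a reference level $a_0$ and put
\[
\Theta(q)=\big(T_0^q(a)-T_0^q(a_0)\big)_a .
\]
There are countably many records, so $\Theta(q)\in\ell^1\subset\ell^2$. Let $E_1,E_2,\dots$ enumerate an algebra that generates the $\sigma$-field of the range of $W$, and set $\kappa(w)=(2^{-j}\one\{w\in E_j\})_{j\geq1}$. The parameter
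\[
\psi=\E\{\kappa(W)\otimes\Theta(p_W)\}\in\ell^2
\]
is zero exactly when $\Theta(p_W)=0$ almost surely. By Theorem~\ref{th:complete}, this is compatibility with $H^\otimes_\pi$.

We estimate $\psi$ by the usual one-step correction with sample splitting, as in \cite{Diaz24}. Let $\dot\Theta$ be the derivative of $\Theta$ and $\delta_O$ the point mass at $O$, and define
\[
\varphi(X;p)=\kappa(W)\otimes\big\{\Theta(p_W)+\dot\Theta(p_W)[\delta_O-p_W]\big\}.
\]
Let $X_1,\dots,X_n$ be independent observations, and let $\hat p_w\in\mathcal Q$ be fitted on a separate sample. Put $\hat\psi=n^{-1}\sum_i\varphi(X_i;\hat p)$ and $\hat\sigma^2=n^{-1}\sum_i\|\varphi(X_i;\hat p)\|^2$.

\begin{theorem}[Asymptotic linearity and consistency]\label{th:test}
Assume $\int\|\hat p_w-p_w\|^2\dd\P(w)=o_\P(n^{-1/2})$. Then, in $\ell^2$,
\[
\hat\psi-\psi=\frac1n\sum_{i=1}^n\{\varphi(X_i;p)-\psi\}+o_\P(n^{-1/2}).
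\]
Fix $\alpha\in(0,1)$ and $\eta>0$, and reject when $n\|\hat\psi\|^2>(\hat\sigma^2+\eta)/\alpha$. If $\P$ is compatible with $H^\otimes_\pi$, the limit superior of the rejection probability is at most $\alpha$. Otherwise the rejection probability tends to one.
\end{theorem}

The test is conservative, but it remains valid when the influence function is degenerate. At a compatible law no valid test can have limiting power above its level, so the set of alternatives detected is the largest possible.

In cases (a) and (b) of Theorem~\ref{th:sharp}, this is a test of $H_\pi$. For $P_4$ with binary $Z$, let $\Theta^=$ be the analogue of $\Theta$ in which one uniform draw of $Z$ is supplied to both $M$ and $Y$, and replace $\Theta(q)$ by
\[
\Big(\Theta^=(q),\ \big(q(Z=1\mid a)-q(Z=1\mid a_0)\big)_a\otimes\Theta(q)\Big).
\]
The two values of $Z$ under $\nu^{g^*}$ are equal in strata where $Z$ is independent of $A$, and have full support in the other strata. By Theorems~\ref{th:complete} and~\ref{th:sharp}(c), the new $\psi$ is therefore zero exactly when $\P$ is compatible with $H_{P_4}$. The proof of Theorem~\ref{th:test} applies unchanged.

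\section{Discussion}\label{sec:disc}

The additional power of branching interventions comes from the independence of the errors, which is also assumed by \cite{Diaz24} and in the path-specific bounds of \cite{LB26}. Under this assumption, a mechanism that ignores a change in one individual's mediator must also ignore that change in the other individuals with the same covariates. This is a cross-world assumption, and a rejection is evidence against it and the null jointly.

Our measures are designed to detect mechanisms. They have no sign and do not add up to a total effect, so they do not replace an effect decomposition. A value of zero means that the null cannot be refuted from the observed distribution, and does not establish that the null is true. Completeness is also a statement about one path at a time, and the null models built for different paths may differ.

Two questions remain open. The identification and completeness results allow continuous mediators and outcomes, but our test does not. We have also not studied which contrast, or which distribution for the number of copies, gives the best local power.

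\appendix
\section{Proofs of the results}

We use two standard facts about standard Borel spaces \citep[Lemma~3.22 and Theorem~6.3]{Kall02}. Every probability kernel is the law of a jointly measurable function of its argument and a uniform variable; we call such a function a \emph{sampler}. Regular conditional laws exist and are almost everywhere unique. Spaces of finite lists and of probability measures on a standard Borel space are again standard Borel, so these facts apply to records and to the values of the $T_i$.

Let $Q_i$ be the observed law of $V_{i-1}$ together with $W$ and the side parents of $V_i$. Let $L_i(x,s)$ be the law of $T_i(y,s)$ when $y\sim K_i(\cdot\mid x,s)$. Lemmas~\ref{lem:overlap}--\ref{lem:smooth} are proved in Appendix~\ref{app:aux}.

\subsection{Proposition~\ref{prop:counter}}
\begin{proof}
Let $A$ be a fair coin, with no covariates. With probability $1/2$ let $Z(a)=a$. Otherwise let $Z(0)=Z(1)$ be uniform on $\{0,1,2\}$. Let $U_M$ be Bernoulli$(1/4)$, and set
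\[
M(a,z)=\big|\one\{z=1\}-U_M\big|,\qquad Y(a,z,m)=m\one\{z=2\}.
\]
Every value of $(A,Z,M)$ has positive probability. Individuals of the first type have $Y(\bar a)=0$ for all $\bar a$. For those of the second type, $Z(a_3)$ does not depend on $a_3$. So $H_{P_3}$ holds.

We have $\P(Z=2\mid A=a)=1/6$ for both values of $a$. The event $Z_\A=2$ thus has probability $1/6$ and is independent of $A$, $\A$ and the errors, whether or not $Z_\A$ is drawn conditionally on $\A$. Also $\E(M\mid A=a)=1/3+a/4$. The first variable in \eqref{eq:diaz} therefore has covariance $\frac16\cdot\frac14\cdot\frac14=\frac1{96}$ with $A$. The second is independent of $A$.
\end{proof}

\subsection{Theorem~\ref{th:valid}}
\begin{proof}
The Poisson counts are independent of all other variables, so we may generate the shape of the tree first. It has one node at depth $1$, and the expected number of nodes at depth $k$ is one. Generate $R(A)$ and $R(\A)$ with the same shape, the same side inputs and the same errors. The records differ only if the two outcomes differ at some node of depth $k$.

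Condition on the shape and fix such a node. Jointly with $(W,A,\A)$, the side inputs and errors on the line leading to it have the law of $(S_i,U_i)_{i\le k}$. Its two outcomes thus have the law of $(Y_\pi(A),Y_\pi(\A))$. A union bound over these nodes, averaged over the shape, gives the inequality.
\end{proof}

\subsection{Theorem~\ref{th:iden}}
\begin{proof}
Suppose that step (i) of the intervention is replaced by a draw $y\sim K_i(\cdot\mid x,S)$. Backward induction on $i$ shows that $B_i(x,s)$ then has law $T_{i-1}(x,s)$.

By Lemma~\ref{lem:overlap}(a), $K_i(\cdot\mid x,s)$ is the law of $f_i(x,s,U_i)$ outside a $Q_i$-null set. The replacement is needed only on that set. In the original construction of $R(A)$, given the shape, the input of each node at depth $i$ has the law of $(V^A_{i-1},S_i)$. By Lemma~\ref{lem:overlap}(b), almost surely none of these finitely many inputs lies in the null set. So the replacement does not change the law of $(W,A,R(A))$. The same argument applies to $\A$, and integrating over $\A$ gives the second formula.
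\end{proof}

\subsection{Theorem~\ref{th:complete}}
\begin{proof}
Theorems~\ref{th:valid} and~\ref{th:iden} show that (c) implies (a). If (a) holds, Theorem~\ref{th:iden} and uniqueness of conditional laws give $T_0(A,W)=\int T_0(a,W)\mu_A(\dd a\mid W)$ almost surely. Since $(\A,W)$ has the law of $(A,W)$, the same holds for $\A$. This gives (b).

Assume (b). For each $i$, let $\lambda_i$ be a sampler for the identity kernel $L\mapsto L$ on the laws on the range of $T_i$. Thus $\lambda_i(L,\xi)$ has law $L$ when $\xi$ is uniform. Let $h_i(x,s,t,\cdot)$ be a sampler for the conditional law under $\P$ of $V_i$, given that its parents and $W$ equal $(x,s)$ and that $T_i(V_i,s)=t$. Define a new mechanism for $V_i$, whose error is a pair of independent uniform variables, by
\[
f_i^*(x,s,\xi_i,\xi_i')=h_i\big(x,s,\lambda_i\{L_i(x,s),\xi_i\},\xi_i'\big).
\]
Under $\P$, the conditional law of $T_i(V_i,s)$ given $(x,s)$ is $L_i(x,s)$. Hence, for $Q_i$-almost every $(x,s)$, the pair $(\lambda_i\{L_i(x,s),\xi_i\},f_i^*)$ has the law of $(T_i(y,s),y)$ with $y\sim K_i(\cdot\mid x,s)$. For such $(x,s)$, the output of $f_i^*$ has law $K_i(\cdot\mid x,s)$, and
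\begin{equation}\label{eq:star}
T_i\{f_i^*(x,s,\xi_i,\xi_i'),s\}=\lambda_i\{L_i(x,s),\xi_i\}\quad\text{almost surely.}
\end{equation}
Replace $f_1,\dots,f_k$ by $f_1^*,\dots,f_k^*$ and keep all other mechanisms. Every vertex keeps its conditional law given its parents and $W$, so the new SCM generates $\P$.

We show by induction that in the new SCM
\begin{equation}\label{eq:ind}
T_i(V_i^A,S_i)=T_i(V_i^\A,S_i)\quad\text{almost surely.}
\end{equation}
For $i=0$ this is (b). Suppose it holds for $i-1$. Given $(V_{i-1}^A,V_{i-1}^\A,S_{i-1})$, the side input $S_i$ has law $\nu_i(\cdot\mid S_{i-1})$. Lemma~\ref{lem:step} therefore gives
\[
L_i(V_{i-1}^A,S_i)=L_i(V_{i-1}^\A,S_i)\quad\text{almost surely.}
\]
Both inputs are independent of $(\xi_i,\xi_i')$. By Lemma~\ref{lem:overlap}(b), applied to the new SCM, both have laws absolutely continuous with respect to $Q_i$. So \eqref{eq:star} applies to both, with the same $\xi_i$, and yields \eqref{eq:ind}. For $i=k$, \eqref{eq:ind} is $H^\nu_\pi$.
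\end{proof}

\subsection{Theorem~\ref{th:sharp}}
\begin{proof}
For (a) and (b) we show that $H_\pi$ and $H_\pi^\otimes$ are equivalent in every SCM, so that Theorem~\ref{th:complete} applies. We argue conditionally on $W=w$.

\emph{Part (a).} The outcomes $Y(\bar A)$ and $Y(\bar A')$ are obtained by passing $A_\pi$ and $A'_\pi$ through $f_1,\dots,f_k$. The side inputs are nested values and are the same in both cases. Those coming from $A$ are distinct coordinates of $\bar A$ other than $A_\pi$. Let $\Xi$ collect these coordinates and $(A_\pi,A'_\pi,U_1,\dots,U_k)$. It has the same law as the corresponding variables in the definition of $H_\pi^\otimes$.

Since $\pi$ has no intermediate confounder, every other side parent lies off $\pi$ and is a parent of only one $V_i$. List these vertices in topological order as $C_1,\dots,C_l$, with nested values $\tilde C_1,\dots,\tilde C_l$. The vector $(\Xi,\tilde C_1,\dots,\tilde C_{j-1})$ is a function of the exposure draws and of errors other than $U_{C_j}$. By Lemma~\ref{lem:overlap}(c) and induction on $j$, the law of $(\Xi,\tilde C_1,\dots,\tilde C_l)$ is equivalent to the product of the law of $\Xi$ and $\mu_{C_1},\dots,\mu_{C_l}$. The two hypotheses thus assert that the same set is null under two equivalent measures.

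\emph{Part (b).} Let $\beta_z=\P\{Z(\A)=z\mid U_Z\}$ and
\[
e_z=\P\{Y(A_1,z,M(A_4,0))\ne Y(A_1,z,M(A_4,1))\},
\]
where $A_1$ and $A_4$ are exposure draws. By independence of the errors,
\begin{align*}
\P\{Y(\bar A)\ne Y(\bar A')\}&=\textstyle\sum_{z=0}^1 2\,\E(\beta_0\beta_1\beta_z)\,e_z,\\
\P\{Y_\pi(A)\ne Y_\pi(\A)\}&=\textstyle\sum_{z=0}^1 2\,\E(\beta_0\beta_1)\,\E(\beta_z)\,e_z.
\end{align*}
If $\beta_0\beta_1=0$ almost surely, both are zero. Otherwise all the coefficients are positive, and each expression is zero exactly when $e_0=e_1=0$.

\emph{Part (c).} Consider an SCM whose mechanism for $Z$ is $g$. The pair $(Z(A_3),Z(A_2))$ has the law prescribed by $\nu^g$ and is independent of $(A_1,A_4,A_4',U_M,U_Y)$. In this SCM, $H_{P_4}$ is therefore equivalent to $H_{P_4}^{\nu^g}$, and it implies $\theta^{\nu^g}_{P_4}=0$. Conversely, if $\theta^{\nu^g}_{P_4}=0$, Theorem~\ref{th:complete} gives an SCM that satisfies $H^{\nu^g}_{P_4}$. Replacing its mechanism for $Z$ by $g$ affects neither this hypothesis nor $\P$. The resulting SCM satisfies $H_{P_4}$.

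For binary $Z$ it remains to show that $\nu^{g^*}$ is absolutely continuous with respect to every $\nu^g$, because then $H_{P_4}^{\nu^g}$ implies $H_{P_4}^{\nu^{g^*}}$. Let $\beta_z=\P\{g(\A,w,\xi)=z\mid\xi\}$. Under $\nu^g$, the pair $(z,z')$ has mass $\E(\beta_z\beta_{z'})$. For $z=z'$ this is positive exactly when $\mu_Z(z\mid w)>0$, whatever $g$ is. If the mass for $z\neq z'$ is zero, then $g(\A,w,\xi)$ is almost surely a function of $\xi$. Then $\P(Z=1\mid a,w)$ is almost everywhere constant in $a$, and the mass for $z\ne z'$ is also zero under $g^*$.
\end{proof}

\subsection{Theorem~\ref{th:dich}}
\begin{proof}
If there is no intermediate confounder, Theorem~\ref{th:sharp}(a) and Remark~\ref{rem:refine} give a polynomial algorithm.

\emph{Step 1: membership in NP.} With finite ranges, each error can be replaced by the \emph{response function} that it induces, which maps parent configurations to values. Call a response function \emph{possible} if it has positive probability. By independence, $H_\pi$ holds exactly when $Y(\bar a)$ does not depend on $a_\pi$ for any combination of possible response functions. This property survives when the supports shrink.

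The law of a response function is subject to one linear equation per table entry. By passing to a basic feasible solution we can shrink its support to at most that number of functions. These supports are a certificate. Their feasibility is checked by linear programming, and $H_\pi$ is checked by enumeration, which takes polynomial time because $G$ is fixed.

\emph{Step 2: a family of instances.} Let $C$ be an intermediate confounder. There are indices $1\le i<j\le k$ for which one of two cases holds.
\begin{itemize}
\item \emph{Fork:} $C$ lies off $\pi$ and is a parent of $V_i$ and $V_j$.
\item \emph{Chord:} $C=V_{i-1}$, with $i\ge2$, and $C$ is a parent of $V_j$.
\end{itemize}
Write $M=V_i$. A \emph{relay} is a variable that copies a designated parent with probability $1/2$ and is otherwise uniform on that parent's range.

Let $A$ be a fair coin. Let each vertex of $\pi$ other than $A$, $C$, $M$ and $V_j$ be a relay of its predecessor on $\pi$. In the fork case, also choose a directed path from $A$ to $C$ and keep the part that starts at its last vertex on $\pi$. By acyclicity that vertex is one of $V_0,\dots,V_{i-1}$. Make the interior vertices of this part relays of their predecessors. The designated parent of $C$ is its predecessor on this part in the fork case, and on $\pi$ in the chord case. It is binary.

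Let $C$ have range $\mathcal C$, with law $p_b$ when its designated parent equals $b$. In the fork case, let $M$ have law $q_{x,c}$ when $(V_{i-1},C)=(x,c)$. In the chord case, let $M$ have law $q_c$ when $C=c$. Let $V_j$ be Bernoulli with mean $\phi_c(m)\in(0,1)$ when $(C,V_{j-1})=(c,m)$. All remaining vertices are fair coins. In particular, $Y$ is binary.

For a coupling $\gamma$ of $p_0$ and $p_1$, write $c\sim d$ if $c=d$ or $\gamma(c,d)+\gamma(d,c)>0$. We claim that the instance is compatible with $H_\pi$ if and only if some $\gamma$ satisfies the condition for the relevant case:
\begin{itemize}
\item[(F)] For every $c$, the vector $(\phi_d(M))_{d\sim c}$ has the same law under $q_{0,c}$ and $q_{1,c}$.
\item[(C)] There are jointly distributed variables $M_c$, with laws $q_c$, such that $\phi_c(M_c)=\phi_c(M_d)$ almost surely whenever $d\sim c$.
\end{itemize}

\emph{Step 3: the conditions are sufficient.} Let each mechanism ignore the parents that do not appear in its table. Let $C$ respond to $b$ with $C_b$, where $(C_0,C_1)$ has law $\gamma$. All nested values of $C$ then lie in $\{C_0,C_1\}$, so any two are related by $\sim$. Under (F), choose for each $c$ a coupling $(M_{0,c},M_{1,c})$ for which the two vectors in (F) are equal, and use these variables as the responses of $M$. Under (C), use the $M_c$. Let each relay use the same coin and the same uniform draw for all inputs. Finally, let $V_j=\one\{U\le\phi_c(m)\}$ with $U$ uniform.

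Change $a_\pi$, and let $d$ be the nested value of $C$ that enters $V_j$. The two values of $M$ on $\pi$ have the same image under $\phi_d$. In the fork case this holds because $d\sim c$, where $c$ is the value entering $M$. In the chord case, either the two inputs of $M$ are equal or $d$ is one of them. Each relay preserves both values or makes them equal. Hence $V_j$ does not change, and neither does $Y$.

\emph{Step 4: the conditions are necessary.} Take any SCM that generates the instance and satisfies $H_\pi$, and fix a topological order. At each parent configuration a relay differs from its designated parent with probability less than $1/2$. So for any two configurations, some possible response function copies the designated parent at both.

Let $V^{[0]}$ be the value of a vertex $V$ when $A$ is set to $0$, and put $A^{[1]}=1$. For $C$ and for the relays preceding $M$, define $V^{[1]}$ by evaluating the mechanism with the designated parent at its $[1]$-value and all other parents at their $[0]$-values. For a vertex other than $A$ and $C$ that precedes $M$, call a choice of possible response function \emph{regular} if it gives $V^{[0]}=0$ and, for a relay, $V^{[1]}=1$. Regular choices can be made successively, whatever response function is chosen for $C$.

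Fix regular choices for the vertices preceding $C$. As the response function of $C$ varies, the law $\gamma$ of $(C^{[0]},C^{[1]})$ is a coupling of $p_0$ and $p_1$. Define $M_{x,c}$ in the fork case, and $M_c$ in the chord case, as the response of $M$ when all its remaining parents equal $0$.

Suppose that the condition fails for $\gamma$. Then there are $c\sim d$ and a possible response function of $M$ with
\[
\phi_d(M_{0,c})\ne\phi_d(M_{1,c})\quad\text{(fork)},\qquad \phi_d(M_c)\ne\phi_d(M_d)\quad\text{(chord)}.
\]
Choose a possible response function of $C$ with $\{c,d\}\subseteq\{C^{[0]},C^{[1]}\}$. Continue with regular choices up to $M$, and use the response function above at $M$.

Different side edges of $\pi$ involve disjoint sets of coordinates of $\bar a$, none of which contains $a_\pi$. We can therefore choose these coordinates so that $C$ enters $V_j$ as $d$, so that in the fork case $C$ enters $M$ as $c$, and so that all other side parents enter at their $[0]$-values. The value of $V_{i-1}$ on $\pi$ is then $V_{i-1}^{[a_\pi]}$. Thus $a_\pi=0$ and $a_\pi=1$ give values $m$ and $m'$ of $M$ with $\phi_d(m)\ne\phi_d(m')$.

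Choose the remaining response functions in topological order. At each relay on $\pi$, take one that copies both values. At $V_j$ the two configurations have different means, so some possible response function gives different outputs. Off $\pi$, take any possible response function. Then $Y$ changes with $a_\pi$, contradicting $H_\pi$. This proves the claim.

In the next two steps we specify $\phi_c$ as a map to a set of labels of polynomial size. The labels are then encoded as distinct rationals in $(0,1)$.

\emph{Step 5: condition (F) is NP-hard.} Consider items $t$ with positive integer weights $\omega_t$ that sum to $\ell b$. Deciding whether they can be placed in $\ell$ bins of weight $b$ each is NP-hard, even with weights in unary, because it includes 3-Partition \citep{GJ79}. Let $\mathcal C$ consist of the items and the bins. Up to a common normalizing constant, let $(p_0,p_1)$ equal $(1+\omega_t,1)$ at item $t$ and $(1,1+b)$ at each bin.

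Let $M$ range over the tuples $(g_1,g_2,\sigma_1,\sigma_2)$ with $g_1\ne g_2$ in $\mathcal C$ and $\sigma_1,\sigma_2\in\{-1,1\}$. Let
\[
\phi_d(g_1,g_2,\sigma_1,\sigma_2)=\big(g_1,g_2,\ \sigma_1\one\{g_1=d\}+\sigma_2\one\{g_2=d\}\big).
\]
Let the density of $q_{x,c}$ with respect to the uniform law be
\[
\begin{cases}
1+\frac x2\,\sigma_1\sigma_2\,\one\{c\notin\{g_1,g_2\}\}&\text{if $c$ is an item},\\[2pt]
1+\frac x2\,\sigma_1\,\one\{g_1\text{ is a bin other than }c\}&\text{if $c$ is a bin}.
\end{cases}
\]
The vector in (F) reveals $(g_1,g_2)$, and it reveals $\sigma_r$ exactly when $g_r\sim c$. So (F) says that, in the graph defined by $\sim$, every item has at most one neighbor other than itself and no two bins are adjacent.

In that case each connected component contains at most one bin. Each component also has equal mass under $p_0$ and $p_1$. It therefore contains exactly one bin, together with items of total weight $b$. Conversely, given a packing, let $\gamma$ keep one unit of mass at each element and move $\omega_t$ units from item $t$ to its bin. This coupling satisfies (F).

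\emph{Step 6: condition (C) is NP-hard.} We reduce from 3-colorability \citep{GJ79}, using the familiar encoding of a coloring as a joint law with prescribed marginals. Given a graph to be colored, order the endpoints of each edge as $e=(v_1,v_2)$. Let $\mathcal C$ consist of its vertices $v$, its edges $e$, and its incidences $(e,r)$ for $r=1,2$. Say that $(e,r)$ is \emph{linked} with $v_r$ and with $e$. Up to normalization, let $(p_0,p_1)$ equal $(1+\deg v,1)$ at a vertex $v$, $(1,1)$ at an incidence, and $(1,3)$ at an edge. The two totals agree.

The range of $M$ is the disjoint union of the color pairs $\{1,2,3\}^2$ and the tags $\mathcal C\times\{0,1\}$. With $\epsilon=1/(2|\mathcal C|)$, let $q_c$ be the following mixture.
\begin{enumerate}[(i)]
\item With probability $1-\epsilon$, draw a uniform pair of distinct colors if $c$ is an edge, and a uniform pair of equal colors otherwise.
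\item With probability $\epsilon/2$, draw a uniform pair of colors.
\item With probability $\epsilon/2$, draw a tag $(d,\beta)$ with $d$ uniform. The bit $\beta$ has mean $1/2$ if $d=c$ or $d$ is linked with $c$, and mean $1/3$ otherwise.
\end{enumerate}
Let $\phi_c(m)$ be the $r$th color of $m$ if $c=(e,r)$ and $m$ is a color pair. Let $\phi_c(m)=4$ if $m$ is the tag $(c,1)$. In all other cases let $\phi_c(m)=0$.

Suppose (C) holds. Comparing the probabilities of the label $4$ shows that $d\sim c$ only if $d=c$ or the two are linked. Under $\gamma$, a vertex $v$ must then send at least $\deg v$ units to its incidences, each of which can receive at most one. An edge must receive at least two units from its two incidences, each of which can send at most one. Hence all linked pairs are related by $\sim$.

With probability at least $1-|\mathcal C|\epsilon>0$, every $M_c$ is a pair of the kind described in (i). At such a realization, give $v$ the color of $M_v$. For $c=(e,r)$ we have $\phi_c(M_{v_r})=\phi_c(M_c)=\phi_c(M_e)$, so the endpoints of $e$ receive the two distinct colors of $M_e$. The coloring is proper.

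Conversely, let $\chi$ be a proper coloring composed with a uniform permutation of the colors. Let $\gamma$ keep one unit at each vertex and each edge, and move one unit from $v_r$ to $(e,r)$ and one from $(e,r)$ to $e$. Select the same mixture component for all $c$. In component (i), set
\[
M_v=(\chi(v),\chi(v)),\qquad M_{(e,r)}=M_{v_r},\qquad M_e=(\chi(v_1),\chi(v_2)).
\]
In component (ii), use one pair for all $c$. In component (iii), use one $d$ for all $c$, and obtain the bits by thresholding one uniform variable. In each component, $\phi_c(M_c)=\phi_c(M_{c'})$ whenever $c'$ is linked with $c$. So (C) holds.

Both reductions produce strictly positive rational tables in polynomial time.
\end{proof}

\subsection{Theorem~\ref{th:test}}
\begin{proof}
Condition on the training sample, and put $\rho_n^2=\int\|\hat p_w-p_w\|^2\dd\P(w)$. Since $\E(\delta_O\mid W)=p_W$,
\[
\E\{\varphi(X;\hat p)\}-\psi=\E\big[\kappa(W)\otimes\{\Theta(\hat p_W)+\dot\Theta(\hat p_W)[p_W-\hat p_W]-\Theta(p_W)\}\big].
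\]
By Lemma~\ref{lem:smooth} and Taylor's theorem, this has norm $O(\rho_n^2)=o_\P(n^{-1/2})$. The same lemma shows that $\varphi$ is uniformly bounded and that $\E\|\varphi(X;\hat p)-\varphi(X;p)\|^2=O(\rho_n^2)$. The centered sample mean of this difference thus has mean squared norm $O(\rho_n^2/n)$. This proves the expansion. The same bounds give $\hat\sigma^2\to\sigma^2=\E\|\varphi(X;p)\|^2$ in probability.

If $\psi=0$, then $\Gamma_n=n^{-1/2}\sum_i\varphi(X_i;p)$ satisfies $\E\|\Gamma_n\|^2=\sigma^2$, and $n\|\hat\psi\|^2=\|\Gamma_n\|^2+o_\P(1)$. By Markov's inequality, the rejection probability is at most
\[
\P\{\|\Gamma_n\|^2>(\sigma^2+\eta/2)/\alpha\}+o(1)\le\alpha+o(1).
\]
If $\psi\ne0$, then $n\|\hat\psi\|^2\to\infty$ in probability, while $\hat\sigma^2$ is bounded.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:overlap}
In every SCM that generates $\P$, the following hold.
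\begin{enumerate}[(a)]
\item The law of $f_V(x,w,U_V)$ is a version of the conditional law of $V$ given $(\pa(V),W)=(x,w)$. If $V\ne Y$, it is equivalent to $\mu_V(\cdot\mid w)$ for almost every $w$ and for almost every $x$ under $\bigotimes_{C\in\pa(V)}\mu_C(\cdot\mid w)$.
\item The common law of $(V^A_{i-1},S_i)$ and $(V^\A_{i-1},S_i)$ is absolutely continuous with respect to $Q_i$.
\item Let $\tilde C$ be a nested value, computed with $\bar A$, of a vertex $C\notin\{A,Y\}$. Given $W$, all exposure draws and all errors other than $U_C$, its law is almost surely equivalent to $\mu_C(\cdot\mid W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue given $W=w$.

(a) The first claim holds because $U_V$ is independent of $(\pa(V),W)$. By Assumption~\ref{ass:overlap}, any set of vertices that excludes $Y$ has a strictly positive density with respect to the product of its marginals. Applying this to $\pa(V)$ and to $\pa(V)\cup\{V\}$ gives the second claim.

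(b) We use induction, with the hypothesis that the law of $V^A_{i-1}$ given $S_{i-1}$ is almost surely absolutely continuous with respect to $\mu_{V_{i-1}}$. This holds for $i=1$. The variables $V^A_{i-1}$ and $S_i$ are independent given $S_{i-1}$. So their joint law is absolutely continuous with respect to the product of $\mu_{V_{i-1}}$ and the law of $S_i$. By the definition of a side law and Assumption~\ref{ass:overlap}, it is absolutely continuous with respect to $Q_i$. If $i<k$, part (a) now shows that the law of $V_i^A$ given $(V^A_{i-1},S_i)$ is almost surely absolutely continuous with respect to $\mu_{V_i}$. Averaging over $V_{i-1}^A$ gives the hypothesis for $i+1$.

(c) We use induction along a topological order. List in that order the nested values of the parents that enter $\tilde C$. If $A$ is a parent, its value comes first and has law $\mu_A$. For any other parent, the preceding values do not involve its error. By the induction hypothesis, the law of the parent vector is therefore equivalent to the product of the marginals. This vector is determined by the conditioning variables, which are independent of $U_C$. Part (a) gives the claim.
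\end{proof}

\begin{lemma}\label{lem:step}
We have $T_{i-1}(x,s)=T_{i-1}(x',s)$ if and only if $L_i(x,s')=L_i(x',s')$ for $\nu_i(\cdot\mid s)$-almost every $s'$.
\end{lemma}

\begin{proof}
By \eqref{eq:T}, the first coordinate under $T_{i-1}(x,s)$ has law $\nu_i(\cdot\mid s)$. Given that it equals $s'$, the second has law $\int\Lambda_i(t)\,L_i(x,s')(\dd t)$. By uniqueness of conditional laws, it suffices to show that $L\mapsto\int\Lambda_i(t)L(\dd t)$ is injective.

For $i=k$ this map is the identity. For $i<k$ we use the moment argument for uniqueness in de Finetti's theorem. Restricting the mixture to lists of length $n$ recovers $\int t^{\otimes n}L(\dd t)$ for every $n$. For any measurable sets $F_1,\dots,F_l$, this determines all mixed moments of the bounded vector $(t(F_1),\dots,t(F_l))$ under $L$, and hence its law. These vectors generate the $\sigma$-field on the space of probability measures, so $L$ is determined.
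\end{proof}

\begin{lemma}\label{lem:smooth}
The map $\Theta:\mathcal Q\to\ell^1$ is bounded and twice continuously differentiable, with bounded first and second derivatives. The same holds for $\Theta^=$.
\end{lemma}

\begin{proof}
The entries of $K_i$ are ratios of linear functions of $q$, with denominators at least $c_0$. So the first and second derivatives of each row of $K_i$, in unit directions, have $\ell^1$ norm at most a constant $c_1$.

Condition on a tree shape with $N$ nodes. The joint mass function of all side inputs and node values is a product of $N$ kernels $K_i$ and of factors that do not involve $q$. Differentiate by the product rule and sum out the node values, starting from the leaves. The first derivative has $\ell^1$ norm at most $c_1N$, and the second at most $c_1N+c_1^2N^2$. Summing over the values hidden from the record does not increase these norms. A Poisson branching process with $k$ generations has $\E(N^2)<\infty$. The average over shapes can therefore be differentiated twice term by term, with uniformly convergent series.
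\end{proof}

\end{document}
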